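# An Axiomatic Derivation of Probability and Ranks from Belief Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the 1980's, Heckerman showed that a belief update which is modular for conditionally independent evidence must be a monotonic transformation of a likelihood ratio. His argument takes Cox's axioms for conjunction and negation as given. This paper asks whether the dependence can be reversed, and shows that it can. For a regular, monotonic measure of belief with a rich enough supply of evidence, the existence of such an update forces the sum rule and the product rule. Only an ordinal fragment of modularity is needed: learning something independent of two pieces of evidence must not change which of them is the stronger. On a real scale of belief there are exactly two solutions, probability and Spohn's ranking functions. On the integer scale only ranking functions remain. On an arbitrary totally ordered scale, beliefs are odds in a commutative semifield. In every case the update is a transformation of the likelihood ratio.

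## Introduction

Justifications of probability in the tradition of Cox [1] begin with absolute belief. They postulate that the belief in a conjunction is some function of two other beliefs, and that the belief in a negation is some function of the belief in the proposition negated. Heckerman [2] gave a parallel treatment of *changes* in belief. His definition of a belief update makes no reference to probability. To single out the likelihood ratio, however, he adopts Cox's postulates and adds the *independence correspondence*: the update due to a piece of evidence is unaffected by other evidence of which it is conditionally independent.

Conditional independence is only an equality between beliefs, so the correspondence makes sense for any measure of belief. This suggests a question. *Which measures of belief possess an update that satisfies the independence correspondence?* One might expect many, since the correspondence says nothing about how to compute the belief in a conjunction, a disjunction, or a negation.

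The answer given here is that the correspondence creates the arithmetic of belief. Under three background properties, it yields a multiplication and an addition of degrees of belief, together with their associative, commutative, and distributive laws. Cox's two functional relations become theorems, and so do Heckerman's combination and difference properties. When belief is measured by a real number, it must be a rescaled probability or a rescaled ranking function [3]. Either strict monotonicity or continuity eliminates the second possibility.

Earlier derivations assume at least part of this arithmetic. The rigorous versions of Cox's theorem [4, 5, 6] postulate a function for conjunction and a function for negation or disjunction. So does the embedding of beliefs in an ordered field by Arnborg and Sjödin [7]. Luce [8] postulates ordinal versions of the sum and product rules. The abstract calculi that cover both probability and ranks [9, 10, 11] start from a sum and a product. Van Horn [12] avoids functional postulates, but his invariance requirements lead to one particular measure, the proportion of satisfying truth assignments. Recent axiomatizations of updating work within a given possibility measure [13], or use invariance under independent events to determine a function of an underlying probability [14]. To my knowledge, neither the sum and product rules nor the alternative between probability and ranks has been derived from modularity before.

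The proof borrows two ideas. A scale is built from trade-offs between two factors, as in conjoint measurement [15]. The final choice between sum and maximum follows Bohnenblust's characterization of the $L_p$ norms [16].

## Scope of the derivation

As in [2], the subject is the relations that must hold among beliefs, and not how beliefs are assessed. Degrees of belief are assumed to be totally ordered, but they need not be numbers. Propositions that are held to be impossible are identified with FALSE.

Halpern [6] showed that Cox's argument fails without an assumption of richness. Such an assumption is needed here too. It is stated explicitly below, and a later section shows that it cannot be relaxed to a density condition.

## Properties retained for a measure of absolute belief

Propositions form a Boolean algebra with more than two elements. Conjunction is written as juxtaposition, and $A+B$ denotes the disjunction of exclusive propositions. A proposition is *possible* if it is not FALSE, and *contingent* if it is neither FALSE nor TRUE. A *part* of $A$ is a possible proposition $A'$ that implies $A$, written $A'\subseteq A$. To *shrink* $A$ is to replace it by a part. A hypothesis $H$ is *open* given $e$ if $He$ and $\neg He$ are both possible.

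Let $V$ be a nonempty totally ordered set with no largest or smallest element. The degrees of belief are the elements of $V$ and two extremes, $\bot$ and $\top$. A degree $H|e$ is assigned to every $H$ and every possible $e$. It is required that $H|e=He|e$, and that $H|e$ be $\top$ if $e$ implies $H$, be $\bot$ if $e$ implies $\neg H$, and lie in $V$ otherwise. This will be called the *regularity* property.

A *pair* $(A,B)$ consists of two exclusive possible propositions. Its *level* is

$$[A:B]=A\,|\,(A+B).$$

Thus $H|e=[He:\neg He]$ when $H$ is open given $e$. A *subpair* of $(A,B)$ is a pair $(A',B')$ with $A'\subseteq A$ and $B'\subseteq B$.

The second requirement is that ruling out some of the ways in which a hypothesis could be true does not raise the belief in it, and ruling out some of the ways in which it could be false does not lower that belief. For every subpair,

$$[A':B]\le[A:B]\le[A:B']. \tag{1}$$

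This will be called the *monotonicity* property.

The third requirement is that such evidence comes in every strength. Each $t\in V$ with $t\le[A:B]$ equals $[A':B]$ for some part $A'$ of $A$. Each $t\in V$ with $t\ge[A:B]$ equals $[A:B']$ for some part $B'$ of $B$. This will be called the *attainability* property.

Two consequences of attainability will be used without comment. Every pair has subpairs at every level. Also, the algebra has no atoms, so any finite list of possible propositions can be shrunk to exclusive ones whose disjunction is not TRUE.

These three properties are far from implying probability. For example, they hold for $[A:B]=\nu(A)/\nu'(B)$, where $\nu$ and $\nu'$ are any two positive set functions that are strictly increasing, continuous, and vanishing at the empty set on the Lebesgue measure algebra.

## Properties required of a measure of change in belief

Following [2], a *belief update* is a quantity $U(H,E,e)$, defined whenever $H$ is open given $Ee$, for which there is a function $f$ with

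$$H|Ee=f(U(H,E,e),\,H|e). \tag{2}$$

Here $U$ may take values in any totally ordered set, and $f$ need only be strictly increasing in its first argument. Neither continuity nor a rule for combining updates is assumed.

Let $H$ be open given $E_1E_2e$. Then $E_2$ is *conditionally independent* of $E_1$ if

$$E_2|HE_1e=E_2|He\quad\text{and}\quad E_2|\neg HE_1e=E_2|\neg He. \tag{3}$$

The *independence correspondence* states that (3) implies

$$U(H,E_2,E_1e)=U(H,E_2,e). \tag{4}$$

These are equations (19) and (21) of [2], with the measure of belief in place of a probability.

The correspondence has a consequence that does not mention $U$. Suppose that $E_2$ and $E_2'$ are both conditionally independent of $E_1$. By (2) and (4),

$$H|E_2e\le H|E_2'e\iff H|E_2E_1e\le H|E_2'E_1e, \tag{5}$$

since each side says that $U(H,E_2,e)\le U(H,E_2',e)$. The requirement that (5) hold in all such cases will be called the *order* property.

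## A consequence of the order property

An *ordered semifield* will mean a nontrivial totally ordered commutative group $G$, written multiplicatively, with a commutative and associative operation $\oplus$ such that

- $z(x\oplus y)=zx\oplus zy$;
- $x\le x\oplus y$;
- every $z>x$ equals $x\oplus y$ for some $y$.

It follows that $\oplus$ is nondecreasing in each argument. The positive reals are an example, with either the sum or the maximum for $\oplus$. A *measure* in $G$ assigns an element $\mu(A)\in G$ to each possible proposition, with $\mu(\mathrm{TRUE})=1$ and $\mu(A+B)=\mu(A)\oplus\mu(B)$.

**Theorem 1.** *For a measure of belief with the regularity, monotonicity, and attainability properties, the following are equivalent.*

*(a) Some belief update satisfies the independence correspondence.*

*(b) The order property holds.*

*(c) There are an ordered semifield $G$, an increasing bijection $i:V\to G$, and a measure $\mu$ in $G$ such that, whenever $H$ is open given $e$,*

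$$i(H|e)=\frac{\mu(He)}{\mu(\neg He)}. \tag{6}$$

It was seen above that (a) implies (b). This section shows that (b) implies (c), and the next completes the cycle.

### Three instances of the order property

Only the context $e=\mathrm{TRUE}$ is needed.$^1$ Let $H$ be contingent and $K=\neg H$. For parts $A,A'$ of $H$ and parts $B,B'$ of $K$,

$$[A:K]\le[A':K]\iff[A:B]\le[A':B], \tag{7}$$

$$[H:B]\le[H:B']\iff[A:B]\le[A:B']. \tag{8}$$

To obtain (7), take $E_1=H+B$, $E_2=A+K$, and $E_2'=A'+K$. The first equation of (3) holds because $HE_1=H$, and both sides of the second are $\top$. To obtain (8), take $E_1=A+K$, $E_2=H+B$, and $E_2'=H+B'$.

Call a pair $(A,B)$ *proper* if $A+B\ne\mathrm{TRUE}$. Let $(A',B')$ be a subpair of a proper pair $(A,B)$ *at the same level*, and let $C,C'$ be parts of $\neg(A+B)$. Then

$$[A:C]=[A+B:C']\iff[A':C]=[A'+B':C']. \tag{9}$$

Here the hypothesis is $H=A+B$, and $E_1=A'+B'+\neg H$, $E_2=A+C$, $E_2'=H+C'$. For $E_2$, the first equation of (3) reads $[A':B']=[A:B]$. For $E_2'$, it reads $\top=\top$. The second equation holds for both because $\neg HE_1=\neg H$.

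### Pairs at the same level

The following fact will be called the *linking* principle. *Let a quantity be attached to each pair whose members are parts of a fixed proposition. If the quantity is unchanged when a pair is replaced by a subpair at the same level, then it depends only on the level.*

Say that two pairs at level $t$ *overlap* if their first members are compatible and their second members are compatible. They then have a common subpair at level $t$, so the quantity agrees on them.

Now let $(A,B)$ and $(A',B')$ be any two pairs at level $t$. Choose exclusive parts $a,b,a',b'$ of $A,B,A',B'$, and shrink $a$ and $a'$ until $[a:b]<t$ and $[a':b]<t$. If $[a+a':b]\ge t$, shrink $a+a'$ to an $X$ with $[X:b]=t$, and put $Y=b$. By (1), $X$ is a part of neither $a$ nor $a'$. If instead $[a+a':b]<t$, put $X=a+a'$ and shrink $b$ to a $Y$ with $[X:Y]=t$. In both cases $(X,Y)$ has level $t$, $Y\subseteq b$, and $X$ is compatible with both $a$ and $a'$.

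Apply the same construction, with the two sides exchanged, to $Y$, $b'$, and $Xa'$. It gives a pair $(X',Y')$ at level $t$ with $X'\subseteq Xa'$ and with $Y'\subseteq Y+b'$ compatible with both $Y$ and $b'$. Consecutive pairs in the list $(A,B)$, $(X,Y)$, $(X',Y')$, $(A',B')$ overlap, which proves the principle.

### Multiplication

Fix a contingent $H$. Put $K=\neg H$, $p=[H:K]$, and $W=\{y\in V:y\ge p\}$. As $B$ ranges over the parts of $K$, the level $[H:B]$ ranges over $W$. For a part $A$ of $H$, define

$$M_A([H:B])=[A:B].$$

By (8), monotonicity, and attainability, $M_A$ is a well-defined increasing bijection from $W$ onto $\{t\in V:t\ge[A:K]\}$. The map $M_H$ is the identity. By (7), two of these maps are either equal or strictly ordered at every point.

For $A\subseteq C\subseteq H$, put

$$T_{A,C}=M_A^{-1}\circ M_C.$$

This is an increasing bijection from $W$ onto $\{y:y\ge T_{A,C}(p)\}$, and $T_{A,C}(y)\ge y$. By (9), $T_{A,A+B}$ is unchanged when $(A,B)$ is replaced by a subpair at the same level. By the linking principle it depends only on $t=[A:B]$, and may be written $T_t$. Let $\Gamma$ consist of the identity and the maps $T_t$ for $t\in V$. Three facts about $\Gamma$ are needed.

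First, *$\Gamma$ is closed under composition.* Given $s$ and $t$, take a pair $(D,C)$ inside $H$ at level $t$, and a pair $(A,B)$ inside $D$ at level $s$. Then $[A+B:C]\le t$, and $C$ can be shrunk to give equality. Hence

$$T_sT_t=T_{A,A+B}\,T_{A+B,A+B+C}=T_{A,A+B+C}.$$

Second, *two members of $\Gamma$ are either equal or strictly ordered at every point.* Indeed, they can be written as $M_A^{-1}M_C$ and $M_A^{-1}M_{C'}$ with the same $A$. For $T_s$ and $T_t$ with $s<t$, take a pair at level $s$ and shrink its second member. For the identity, take $C=A$.

Third, *if $y'\le y$ in $W$, exactly one member of $\Gamma$ sends $y'$ to $y$.* Write $y=[H:B]$ and choose $A\subseteq H$ with $[A:B]=y'$. Then $T_{A,H}(y')=y$. Uniqueness follows from the second fact.

Thus $\Gamma$ is a totally ordered monoid whose least element is the identity, and composition is strictly increasing in each factor. Suppose that $T\le T'$. The third fact gives an $S$ with $ST(p)=T'(p)$, so $ST=T'$. Since $T'(p)\in T(W)$, it also gives an $S'$ with $TS'(p)=T'(p)$, so $TS'=T'$. Therefore

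$$\Gamma T=T\Gamma=\{T'\in\Gamma:T'\ge T\}.$$

By a theorem of von Neumann and Birkhoff [17, Chapter II], a cancellative monoid with no invertible element but the identity, in which $\Gamma T=T\Gamma$ for all $T$, is the positive cone of a partially ordered group.$^2$ Here any two members of $\Gamma$ are comparable, so the group that $\Gamma$ generates is a totally ordered group $G_H=\Gamma\cup\Gamma^{-1}$. It is not yet known to be commutative.

For $A\subseteq H$, let $\alpha(A)$ be the inverse of $T_{A,H}$ in $G_H$. For $B\subseteq K$, let $\beta(B)$ be the member of $\Gamma$ that sends $p$ to $[H:B]$. Then $[A:B]=M_A(\beta(B)(p))$. If $A\subseteq A'$, then $T_{A,A'}=\alpha(A)^{-1}\alpha(A')$, and so

$$[A':B']=M_A\big((\alpha(A)^{-1}\alpha(A')\beta(B'))(p)\big).$$

Hence $[A:B]$ and $[A':B']$ stand in the same order as $\alpha(A)\beta(B)$ and $\alpha(A')\beta(B')$. The condition $A\subseteq A'$ is no restriction. If, say, $[A:K]\le[A':K]$, then some part of $A'$ has the same level against $K$ as $A$ does, and therefore the same $M$ and the same $\alpha$.

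It follows that

$$i_H([A:B])=\alpha(A)\beta(B)$$

defines a strictly increasing map from $V$ to $G_H$. The map is onto, because $\alpha$ ranges over $\Gamma^{-1}$, $\beta$ ranges over $\Gamma$, and $\alpha(H)=\beta(K)=1$.

For $q\le s\le r$ in $V$, define $R_H(q,s,r)$ by $i_H(R_H)=i_H(q)\,i_H(s)^{-1}\,i_H(r)$. For $A'\subseteq A\subseteq H$ and $B'\subseteq B\subseteq K$, the formula for $i_H$ gives

$$[A':B']=R_H([A':B],[A:B],[A:B']).$$

If $H\subseteq H'$ are contingent, every triple $q\le s\le r$ arises in this way with $A\subseteq H$ and $B\subseteq\neg H'$. Such propositions serve for both $H$ and $H'$, so $R_H=R_{H'}$. Any two contingent propositions are joined by a chain of inclusions, through parts $h$ and $h'$ and a contingent $h+h'$. Thus $R_H$ does not depend on $H$.

Fix one $H$, and write $G=G_H$, $i=i_H$, and $\varphi(A,B)=i([A:B])$. Then for *every* pair and subpair,

$$\varphi(A',B')=\varphi(A',B)\,\varphi(A,B)^{-1}\,\varphi(A,B'). \tag{10}$$

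### Weights for and against

For possible $A$ and $A'$ with $D=A\vee A'\ne\mathrm{TRUE}$, put

$$d(A,A')=\varphi(A,C)\,\varphi(A',C)^{-1},$$

where $C$ is any part of $\neg D$. The choice of $C$ is immaterial, since (10) shows that $\varphi(A,C)\varphi(D,C)^{-1}$ and $\varphi(A',C)\varphi(D,C)^{-1}$ do not depend on it. Clearly $d(A,A')\,d(A',A'')=d(A,A'')$ whenever $A\vee A'\vee A''\ne\mathrm{TRUE}$.

Fix a contingent $A_0$. For contingent $A$, choose a part $Z$ of $A_0$ with $Z\vee A\ne\mathrm{TRUE}$, and put

$$u(A)=d(A,Z)\,d(Z,A_0).$$

By the identity just noted, shrinking $Z$ does not change this value. Any two choices of $Z$ have parts whose disjunction is a third admissible choice. So $u$ is well defined.

When $A\vee A'\ne\mathrm{TRUE}$, a common $Z$ with $Z\vee A\vee A'\ne\mathrm{TRUE}$ shows that $d(A,A')=u(A)u(A')^{-1}$. Consequently $\varphi(A,B)^{-1}u(A)$ is the same for all parts $A$ of $\neg B$. Call it $v(B)$. Then

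$$\varphi(A,B)=u(A)\,v(B)^{-1}. \tag{11}$$

By monotonicity and attainability, the values of $u$ on the parts of a contingent $A$ are exactly the elements of $G$ that do not exceed $u(A)$.

Let $(A,B)$ be proper and put $C'=\neg(A+B)$. By attainability, $C'$ has a part $C$ with $[A:C]=[A+B:C']$. By (11), this equation says that

$$u(A)^{-1}u(A+B)=v(C)^{-1}v(C').$$

By (9), the same equation holds for each subpair of $(A,B)$ at the same level. Any two proper pairs at the same level have subpairs at that level inside a single contingent proposition. The linking principle therefore gives a function $\Psi:G\to G$ such that, for all proper pairs,

$$u(A+B)=u(A)\,\Psi(\varphi(A,B)). \tag{12}$$

Clearly $\Psi\ge1$. Shrinking $B$ shows that $\Psi$ is nonincreasing. Moreover, $\Psi$ takes every value $g>1$: given a contingent $D$, choose $A\subseteq D$ with $u(A)=u(D)g^{-1}$, and let $A+B=D$.

### Commutativity

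This step shows at once that $G$ is commutative and that the weights $u$ and $v$ are proportional. Limits are taken in the order topology, in which $G$ is a Hausdorff topological group.

As $t$ increases through $G$, $\Psi(t)$ has a limit $\ell$. Indeed, if $G$ has a least element above $1$, then $\Psi$ is eventually constant. Otherwise $\Psi(t)$ tends to $1$.

Fix a contingent $B$. For a proper pair $(A,B)$, put $t=\varphi(A,B)$ and $t'=\varphi(B,A)$. Then $u(A)=t\,v(B)$. Computing $u(A+B)$ from (12) in both orders gives

$$t\,v(B)\,\Psi(t)=u(B)\,\Psi(t').$$

Given $s\in G$, choose a proper pair $(A_1,B)$ with $\varphi(B,A_1)\ge s$. Every $t\le\varphi(A_1,B)$ arises from some $A\subseteq A_1$, and for that $A$ monotonicity gives $t'\ge s$. Hence, as $t$ decreases through $G$,

$$t\,v(B)\,\Psi(t)\longrightarrow u(B)\,\ell.$$

Multiplying this relation on the right by the inverse of the same relation for $B'$ gives

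$$t\,v(B)v(B')^{-1}\,t^{-1}\longrightarrow u(B)u(B')^{-1}. \tag{13}$$

Replace $t$ by $gt$, for any fixed $g\in G$. The limit is unchanged, but it is also conjugated by $g$. So $u(B)u(B')^{-1}$ commutes with every $g$. Every element $x\le1$ has the form $u(B)u(B')^{-1}$, and therefore $G$ is commutative.

Now (13) reads $v(B)/v(B')=u(B)/u(B')$, so $v=cu$ for a constant $c$. Multiply $i$ by $c$, and rescale the argument of $\Psi$ to preserve (12). Then

$$\varphi(A,B)=u(A)/u(B). \tag{14}$$

### Addition

Define $x\oplus y=x\,\Psi(x/y)$. The distributive law is immediate, and the properties of $\Psi$ give the other two conditions listed for a semifield. By (12) and (14),

$$u(A+B)=u(A)\oplus u(B)$$

for proper pairs.

Given $x,y,z\in G$, take exclusive possible $A,B,C$ whose disjunction is not TRUE. For sufficiently small $g$, they can be shrunk so that their weights are $gx$, $gy$, and $gz$. Computing $u(A+B)$ and $u(A+B+C)$ in different orders shows that $\oplus$ is commutative and associative.

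Finally, $u(A)\oplus u(\neg A)$ is the same for all contingent $A$. For two choices $A$ and $A'$, both values equal the sum of $u$ over those of $AA'$, $A\neg A'$, $\neg AA'$, $\neg A\neg A'$ that are possible. Call this value $u(\mathrm{TRUE})$, and put $\mu=u/u(\mathrm{TRUE})$. Then $\mu$ is a measure, and (14) is (6). Thus (b) implies (c).

## The properties of Cox and Heckerman recovered

Assume (c). In this section degrees in $V$ are identified with elements of $G$ by means of $i$.

For possible $He$, put $\mu(H|e)=\mu(He)/\mu(e)$. This quantity is a function of the belief $H|e$. It equals $t/(t\oplus1)$ if $H|e=t\in G$, and it equals $1$ if $H|e=\top$. Define

$$\lambda(H,E,e)=\frac{\mu(E|He)}{\mu(E|\neg He)}.$$

By (6), $H|Ee=\lambda(H,E,e)\cdot(H|e)$, so $\lambda$ is a belief update. Under (3), neither the numerator nor the denominator of $\lambda(H,E_2,e)$ changes when $E_1$ is added to $e$. So $\lambda$ satisfies the correspondence, and the proof of Theorem 1 is complete.

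The same formula gives both of Cox's relations. If $P|e=x$ and $Q|Pe=y$ lie in $G$, then

$$\neg P|e=\frac1x,\qquad PQ|e=\frac{xy}{1\oplus x\oplus y}. \tag{15}$$

For the second, note that $\mu(PQe)$, $\mu(P\neg Qe)$, and $\mu(\neg Pe)$ are proportional to $y$, $1$, and $(1\oplus y)/x$. The cases involving $\bot$ or $\top$ follow from regularity.

**Theorem 2.** *Under the conditions of Theorem 1, the updates that satisfy the independence correspondence are exactly the strictly increasing transformations of $\lambda$.*

Every such transformation is clearly an update that satisfies the correspondence. Conversely, let $U$ be one. By (2), $U=\Delta(H|Ee,\,H|e)$ for a function $\Delta$ that is strictly increasing in its first argument.

Let $g\le1\le k$ and $p\in G$. Choose a pair and a subpair with $[A:B]=p$, $[A':B]=gp$, and $[A:B']=kp$. By (6), $[A':B']=gkp$. For $H=A$ and $e=A+B$, each of $A'+B$ and $A+B'$ is conditionally independent of the other. Hence (4) gives

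$$\Delta(gp,p)=\Delta(gkp,kp),\qquad \Delta(kp,p)=\Delta(kgp,gp).$$

The first equation shows that $\Delta(xp,p)$ does not depend on $p$ when $x\le1$. The second shows the same when $x\ge1$. Thus $U$ is a strictly increasing function of $\lambda$, as claimed.

Since $\lambda$ is the ratio of posterior to prior, and $\lambda(H,E_1E_2,e)=\lambda(H,E_1,e)\,\lambda(H,E_2,E_1e)$, the difference and combination properties of [2] follow as well.

## Numerical measures of belief

A *ranking function* assigns a number $\kappa(A)\ge0$ to each possible proposition, with $\kappa(\mathrm{TRUE})=0$ and $\kappa(A\vee B)=\min(\kappa(A),\kappa(B))$. The associated *two-sided rank* of $H$ given $e$ is $\kappa(\neg He)-\kappa(He)$ [3]. Monotonicity will be called *strict* if $[A':B]<[A:B]$ for every part $A'\ne A$ of $A$.

**Theorem 3.** *Suppose that the equivalent conditions of Theorem 1 hold.*

*(i) If $V$ is an open interval of real numbers, then belief is a strictly increasing function either of a finitely additive conditional probability or of a real two-sided rank.*

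*(ii) If $V$ is the set of integers, then belief is a strictly increasing function of an integer two-sided rank.*

*(iii) If monotonicity is strict, then belief is a strictly increasing function of a finitely additive conditional probability with values in an ordered field. In case (i), the field is the reals.*

In cases (i) and (ii), $G$ is Dedekind complete and hence Archimedean. By Hölder's theorem [17], an Archimedean ordered group is order-isomorphic to a subgroup of the positive reals under multiplication. The subgroup is the whole group in case (i), and is cyclic in case (ii).

Let $c_n=1\oplus\cdots\oplus1$, with $n$ terms. This sequence is nondecreasing, and the distributive law gives $c_{mn}=c_mc_n$. If $2^m\le n^k<2^{m+1}$, then $c_2^m\le c_n^k\le c_2^{m+1}$. Letting $k$ grow shows that $c_n=n^\tau$ for some $\tau\ge0$.

If $\tau=0$, then $x\oplus x=x$. For $y\le x$ this gives $x\le x\oplus y\le x\oplus x=x$, so $\oplus$ is the maximum. Then $\kappa=-\log\mu$ is a ranking function, and the logarithm of (6) is the two-sided rank. In case (ii), taking the base of the logarithm to be the generator of $G$ above $1$ makes $\kappa$ an integer.

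If $\tau>0$, change the embedding of $G$ by $x\mapsto x^{1/\tau}$, so that $c_n=n$. Then $G$ contains the positive rationals, which rules out case (ii). On the rationals $\oplus$ is ordinary addition, by the distributive law. Since $\oplus$ is monotonic, it is ordinary addition everywhere. So $\mu$ is a probability and (6) gives its odds. This proves (i) and (ii).

For (iii), any $x,y\in G$ are proportional to the measures of the members of some proper pair. Strictness therefore gives $x<x\oplus y$. If $x<z$, write $z=x\oplus y$. Then $x\oplus w<x\oplus w\oplus y=z\oplus w$ for all $w$, so $\oplus$ is cancellative. The formal differences of elements of $G$ thus form a commutative ring. Each of its nonzero elements lies in $G$ or in $-G$, so it is an ordered field with positive part $G$. In case (i), strictness excludes the maximum. This completes the proof.

## The role of attainability

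### Every solution occurs

Every ordered semifield arises in Theorem 1. For each $x<1$ in $G$, choose $y_x$ with $x\oplus y_x=1$. Take the free Boolean algebra with infinitely many generators for each such $x$. Give each of these generators the weight $x$, and its negation the weight $y_x$.

To define $\mu(A)$, list finitely many generators on which $A$ depends, multiply the weights in each truth assignment that satisfies $A$, and add the products. By the distributive law, the result does not depend on the list. Define beliefs by (6). Regularity and monotonicity are immediate. Attainability holds because conjoining $A$ with a new generator multiplies $\mu(A)$ by any desired $x<1$. In particular, both alternatives in Theorem 3(i) occur.

### Continuity suffices

Let the propositions be the events of an atomless probability space $(\Omega,\nu)$, modulo null sets. The measure $\nu$ serves only to define the distance $\nu(A\mathbin{\triangle}B)$ between events. Take $V=(0,1)$, $\bot=0$, and $\top=1$.

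**Corollary.** *Suppose that $H|e$ is regular, monotonic, and continuous in $(H,e)$. Then it has the order property if and only if it is a strictly increasing function of a countably additive conditional probability.*

Shrinking $A$ continuously to FALSE takes $[A:B]$ to $0$, and shrinking $B$ takes it to $1$. So attainability follows from the intermediate value theorem, and Theorems 1 and 3 apply.

A ranking function is impossible. Repeated halving would give events $A_n$ with $\nu(A_n)\to0$ and $\kappa(A_n)=0$. Their two-sided ranks would be nonnegative, although continuity requires their beliefs to tend to $0$. Hence belief is a function of a probability. Continuity at FALSE makes that probability countably additive. The converse is contained in Theorem 1.

For example, the corollary applies to the lower probability $\min_j P_j(H|e)$ of finitely many probabilities equivalent to $\nu$. If this measure has the order property, then by (15) $\max_jP_j(H)$ is a function of $\min_jP_j(H)$. By Lyapunov's convexity theorem, for each $t\in[0,1]$ there is an event to which every $P_j$ gives probability $t$. The function is therefore the identity. So no belief update for such a lower probability satisfies the correspondence unless all the $P_j$ coincide.

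### Density does not suffice

Paris's proof of Cox's theorem [5] needs only a dense set of attainable values. The corresponding relaxation fails here.

Let the propositions be the finite unions of half-open dyadic intervals in $[0,1)$. Define probabilities $P_1$ and $P_2$ by specifying the fraction of the mass of each dyadic interval that goes to its left half. Choose all these fractions algebraically independent over the rationals. Choose the first of them so that the four quarters $A,B,C,D$ have masses close to the following.

| | $A$ | $B$ | $C$ | $D$ |
|---|---|---|---|---|
| $P_1$ | 0.05 | 0.20 | 0.05 | 0.70 |
| $P_2$ | 0.30 | 0.05 | 0.50 | 0.15 |

Choose all later fractions in $(1/3,2/3)$. Put $w(X)=P_1(X)P_2(X)$ and $[X:Y]=w(X)/w(Y)$, with $V=(0,\infty)$. This measure of belief is regular and strictly monotonic. Removing small intervals one at a time shows that every level required by attainability can be approximated arbitrarily well.

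No pair $(X,Y)$ has the same level as one of its other subpairs. The equation $w(X')w(Y)=w(X)w(Y')$ is homogeneous in each $P_j$. By algebraic independence, it would be a polynomial identity in the masses of the intervals of a fine dyadic partition. Unique factorization then forces $X'=X$ and $Y'=Y$.

It follows that the first equation of (3) holds only if $He$ implies $E_1$ or implies $E_2$. In either case,

$$\frac{w(E_2E_1He)}{w(E_1He)}=\frac{w(E_2He)}{w(He)}.$$

The same is true of $\neg H$. So the ratio of posterior to prior satisfies the independence correspondence, and it plainly has the combination property too. Yet the table gives $[A:D]>[B:D]$ and $[A+C:D]<[B+C:D]$. This is impossible under (6), since $\oplus$ is monotonic.

## Conclusions

The independence correspondence was introduced to choose among updates once probability had been accepted. Given regularity, monotonicity, and attainability, it also chooses the calculus of belief, and its ordinal content alone is enough to do so. On a real scale, a rejection of both probability and ranks must therefore give up one of those three properties, or else allow independent evidence to change which of two findings is the stronger.

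The argument does not cover partially ordered beliefs, or measures that give an extreme degree to a contingent proposition. Whether monotonicity can be derived from the other assumptions is left open.

## Notes

$^1$ These instances include evidence that is certain given $H$ or given $\neg H$. Such evidence falls under (3), and under the corresponding definition in [2]. No claim is made for a correspondence that excludes it.

$^2$ The order on the group is invariant under multiplication on either side, and its positive cone is the set of elements $g\ge1$.

## References

[1] R. T. Cox. Probability, frequency and reasonable expectation. *American Journal of Physics* 14:1–13, 1946.

[2] D. E. Heckerman. An axiomatic framework for belief updates. In *Uncertainty in Artificial Intelligence 2*, North-Holland, 1988. arXiv:1304.3091.

[3] W. Spohn. *The Laws of Belief: Ranking Theory and Its Philosophical Applications*. Oxford University Press, 2012.

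[4] J. Aczél. *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

[5] J. B. Paris. *The Uncertain Reasoner's Companion*. Cambridge University Press, 1994.

[6] J. Y. Halpern. A counterexample to theorems of Cox and Fine. *Journal of Artificial Intelligence Research* 10:67–85, 1999; and Cox's theorem revisited, 11:429–435, 1999.

[7] S. Arnborg and G. Sjödin. On the foundations of Bayesianism. *AIP Conference Proceedings* 568, 2001.

[8] R. D. Luce. On the numerical representation of qualitative conditional probability. *Annals of Mathematical Statistics* 39:481–491, 1968.

[9] A. Darwiche and M. L. Ginsberg. A symbolic generalization of probability theory. In *Proceedings of AAAI*, 1992.

[10] E. Weydert. General belief measures. In *Proceedings of the Tenth Conference on Uncertainty in Artificial Intelligence*, 1994.

[11] J. Y. Halpern. Conditional plausibility measures and Bayesian networks. *Journal of Artificial Intelligence Research* 14:359–389, 2001.

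[12] K. S. Van Horn. From propositional logic to plausible reasoning: a uniqueness theorem. arXiv:1706.05261, 2017.

[13] J. Houssineau and B.-E. Chérief-Abdellatif. From Bayes' rule to Bayes rules: optimal information processing and axiomatic foundations beyond probability. arXiv:2607.08019, 2026.

[14] *Representativeness and Belief Updating*. Preprint, arXiv:2612.42413.

[15] D. H. Krantz, R. D. Luce, P. Suppes, and A. Tversky. *Foundations of Measurement*, Volume I. Academic Press, 1971.

[16] F. Bohnenblust. An axiomatic characterization of $L_p$-spaces. *Duke Mathematical Journal* 6:627–640, 1940.

[17] L. Fuchs. *Partially Ordered Algebraic Systems*. Pergamon Press, 1963.
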